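# Learning the Geometry: Layer-Wise Stepsizes and Norms at Additive Cost in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as Muon, Scion, and Gluon assign a norm and a stepsize to each of the $p$ layers of a model. Their sharpest guarantees presuppose that these choices are correct. We show that the choices can be learned during a single run on a nonconvex objective, at a cost that is added to the tuned complexity rather than multiplied by it. Where tuned steepest descent takes $O(\Delta/\varepsilon^2)$ steps, our polynomial-time method takes $\tilde O(\Delta/\varepsilon^2+p^8)$ oracle calls in expectation. It knows neither the smoothness constants nor the norms, which may be arbitrary unitarily invariant norms, and the layers may be coupled. The result follows from a general theorem on competing with the best linear combination of given update rules. We also prove that an additive $\Omega(p)$ term is unavoidable.

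## 1 Introduction

Training a neural network now involves choosing a geometry as well as a learning rate. Muon (Jordan et al., 2024) uses the spectral norm on hidden layers, and Scion (Pethick et al., 2025) assigns different norms to different layers. The Gluon analysis (Shulgin, 2026, Chapter 6) shows how per-layer smoothness constants determine the right per-layer stepsizes. That thesis closes with two questions: how to adapt these stepsizes during training, and how to decide which norm a layer should use.

The two obvious answers are expensive. A grid over all layers has exponentially many points. Updating one layer at a time permits backtracking, but multiplies the complexity by $p$. The difficulty is that a failed joint step does not reveal which layer was at fault. For a convex objective, the gradient at the trial point rules out a half-space of stepsize vectors. Without convexity, that inference is false.

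This leads to the question studied here:

> *Can one match the best layer-wise geometry on a nonconvex function without knowing it, and without losing a polynomial factor in the rate?*

### 1.1 Contributions

- **A general adaptation theorem.** Given $m$ update rules, we compete with every fixed linear combination of them that satisfies the usual curvature condition. The price is a logarithmic factor and an additive $\tilde O(m^8)$ (Theorem 2). The conditioning of the problem enters only through logarithms.
- **Unknown stepsizes and unknown norms.** We reduce the choice among all unitarily invariant norms to logarithmically many coefficients per layer. This answers both questions above for smooth objectives with an exact oracle (Corollary 3).
- **A lower bound.** Every randomized method needs $\Omega(p)$ oracle calls on some problem that the tuned method solves in eight steps (Theorem 4). For convex objectives this is tight up to a logarithm (Proposition 1).

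**Table 1.** Oracle calls needed to reach criterion (2) below when the layer constants are unknown. Logarithmic factors are omitted.

| Method | Nonconvex? | Oracle calls |
|---|---|---|
| Discarding grid points one at a time | yes | $\Delta/\varepsilon^2+(\text{grid size})^p$ |
| Block coordinate descent with backtracking | yes | $p\,\Delta/\varepsilon^2$ |
| Proposition 1 | no | $\Delta/\varepsilon^2+p$ |
| **Corollary 3** | **yes** | $\Delta/\varepsilon^2+p^8$ |

### 1.2 Related work

**Learning preconditioners.** The closest work is the multidimensional backtracking of Kunstner et al. (2023). It applies cutting planes to per-coordinate stepsizes, requires convexity, and loses a factor of order $\sqrt d$ in the rate. Gao et al. (2025) use online learning to approach the best scaling on convex problems. Jambulapati et al. (2023) compute near-optimal diagonal preconditioners for a fixed matrix. Nonconvex analyses of AdaGrad (Jiang et al., 2025; Liu et al., 2025) adapt to coordinate-wise constants, but they bound the gradient in a norm fixed in advance.

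**Choosing the norm.** *The Radiant Dissent of Gradient Descent Methods* (2026) aggregates methods for a finite list of norms on smooth convex problems and matches the best of them up to a logarithmic factor. Naganuma et al. (2026) use measurements to assign sign or spectral updates to layers. We know of no earlier nonconvex guarantee with a polynomial additive overhead.

**Techniques.** Adapting the covariance of Gaussian trial steps is the idea behind evolution strategies (Hansen and Ostermeier, 2001; Wierstra et al., 2014). Replacing $\theta\theta^\top$ by a covariance matrix is the usual semidefinite relaxation. Our determinant potential follows rescaling methods (Dunagan and Vempala, 2008). Moving to points of larger gradient is borrowed from doubling arguments for elliptic equations (Poláčik et al., 2007). The lower bound uses a smoothed maximum, as in Guzmán and Nemirovski (2015).

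## 2 Problem and assumptions

We minimize a differentiable function $f:\mathbb R^d\to\mathbb R$ from a point $x^0$ with $f(x^0)-f^{\inf}\le\Delta$. One oracle call returns $f(x)$ and $\nabla f(x)$. Unmarked norms are Euclidean.

In the layer-wise setting, $x=[X_1,\dots,X_p]$ is a list of matrices. Layer $i$ has a norm $\|\cdot\|_{(i)}$ and a constant $L_i$.

**Assumption 1 (Layer-wise smoothness).** For all $Y$ and $D$,

$$|\langle\nabla f(Y+D)-\nabla f(Y),D\rangle|\le\sum_{i=1}^pL_i\|D_i\|_{(i)}^2. \tag{1}$$

The Gluon assumption with $L^1_i=0$ implies (1). It also forces $\nabla_if$ to depend on $X_i$ alone, whereas (1) allows the layers to interact.

With the norms and constants known, steepest descent needs at most $2\Delta/\varepsilon^2$ steps to visit a point with

$$\sum_{i=1}^p\frac{\|\nabla_if(x)\|_{(i)\star}^2}{L_i}\le\varepsilon^2. \tag{2}$$

By Cauchy–Schwarz, (2) implies the Gluon criterion $\sum_i\|\nabla_if(x)\|_{(i)\star}\le\varepsilon(\sum_iL_i)^{1/2}$.

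We work in a more general model. A *dictionary* is a matrix $A(x)\in\mathbb R^{d\times m}$ computed from the oracle's answer at $x$. Its columns are candidate updates. We write $g(x)=-A(x)^\top\nabla f(x)$.

**Assumption 2 (A good combination exists).** There is an unknown $\theta^\star\in\mathbb R^m$ with the following property. Whenever $f(x)\le f(x^0)$, the step $D=A(x)\theta^\star$ and the number $B(x)=\langle g(x),\theta^\star\rangle$ satisfy

$$|\langle\nabla f(y+tD)-\nabla f(y),D\rangle|\le B(x)|t|\qquad\text{for all } y\in\mathbb R^d,\ t\in\mathbb R.$$

This step decreases $f$ by at least $B(x)/2$. A method that knows $\theta^\star$ therefore reaches $B(x)\le\varepsilon^2$ within $2\Delta/\varepsilon^2$ steps.

For example, let column $i$ be the steepest-descent direction of layer $i$ in a known norm, scaled by $\|\nabla_if\|_{(i)\star}$. Then $\theta_i^\star=1/L_i$ works, and $B$ is the left side of (2). Diagonal and full-matrix preconditioners are also covered, since their updates are linear in their entries.

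**Assumption 3 (Crude bounds).** We have $\|\theta^\star\|\le1$, and we know a number $\kappa\ge2$ with $\Delta\le\kappa\varepsilon^2$. Whenever $f(x)\le f(x^0)$, we also have $\|g(x)\|\le\kappa\varepsilon^2$, and $\theta\mapsto f(x+A(x)\theta)$ has a $\kappa\varepsilon^2$-Lipschitz gradient.

The bound on $\theta^\star$ is arranged by rescaling $A$. Only $\log\kappa$ will appear in our bounds.

## 3 Main theory and results

### 3.1 Convex case

For convex functions, a variant of the cutting-plane approach of Kunstner et al. (2023) suffices.

**Proposition 1.** *Let $f$ be convex and let Assumptions 2 and 3 hold. A deterministic method visits a point with $B(x)\le\varepsilon^2$ within $1+4\Delta/\varepsilon^2+3m\log(24\kappa)$ oracle calls.*

To see what fails without convexity, consider a function that locally equals $-\theta_1-\theta_2+C\theta_1\theta_2$ for large $C$. The steps $(1,0)$ and $(0,1)$ both succeed, while their average fails. No half-space excludes the failed step and keeps both successful ones.

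### 3.2 Nonconvex case

**Theorem 2.** *Let Assumptions 2 and 3 hold. The expected number of oracle calls that Algorithm 1 makes before it first visits a point with $B(x)\le\varepsilon^2$ is*

$$O\!\left(\frac{\Delta}{\varepsilon^2}\log(2m+\log\kappa)+m^8\operatorname{polylog}(m\kappa)\right).$$

*Apart from evaluating the dictionary, the algorithm uses $\operatorname{poly}(m,d)$ operations per call.*

As in the Gluon analysis, the guarantee concerns the best iterate. The algorithm never increases $f$, so the theorem also gives last-iterate bounds under gradient domination. If $B(x)\ge\mu(f(x)-f^{\inf})$, the choice $\varepsilon^2=\mu\Delta/2$ reduces the gap to $\Delta/2$ in $\tilde O(1/\mu+m^8)$ expected calls.

### 3.3 Unknown layer norms

**Corollary 3.** *Let Assumption 1 hold, where each $\|\cdot\|_{(i)}$ is either an arbitrary unitarily invariant norm or the entrywise maximum norm. Suppose that we know only $\varepsilon$, $\Delta\ge\varepsilon^2$, and a number $\beta$ such that*

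$$\beta^{-1}\|D_i\|_F^2\le L_i\|D_i\|_{(i)}^2\le\beta\|D_i\|_F^2\qquad\text{for all } i \text{ and } D_i.$$

*There is a dictionary for which Algorithm 1 visits a point satisfying (2) after*

$$\tilde O\!\left(\Delta/\varepsilon^2+p^8\right)$$

*oracle calls in expectation. The hidden factors are polylogarithmic in $d$, $\beta$, and $\Delta/\varepsilon^2$.*

The dictionary consists of sign updates and of Muon updates truncated to ranks $1,2,4,\dots$. It does not depend on the norms. Hence one run satisfies this bound for every assignment of norms and constants that meets the hypotheses.

### 3.4 Lower bound

The term $\Delta/\varepsilon^2$ is necessary in high dimension even for one layer with known geometry (Carmon et al., 2020). An additive term is necessary as well.

**Theorem 4.** *Let $p\ge5$. For every randomized method there is a convex function of $p$ scalar layers with the following properties. It satisfies Assumption 1 with $1\le L_i\le O(p^{10})$ and $\Delta\le1$. With probability at least $1/2$, none of the method's first $\lfloor p/5\rfloor$ queries satisfies (2) for $\varepsilon=1/2$.*

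## 4 The method

Divide $f$ by $\varepsilon^2$, so that $\varepsilon=1$. The algorithm maintains a positive-definite matrix $Q$ and tries Gaussian coefficient vectors with covariance proportional to $Q^{-1}$. At an iterate $x$, set

$$P=\frac{Q^{-1/2}}{\|Q^{-1/2}g(x)\|},\qquad \varphi(u)=f(x+A(x)Pu),\qquad e=Pg(x).$$

Then $\nabla\varphi(0)=-e$ is a unit vector.

While $B(x)>1$, the curvature along $\theta^\star$ is at most $\langle g,\theta^\star\rangle^2$. This condition is not convex in $\theta^\star$, but it is linear in $\theta^\star\theta^{\star\top}$. If our covariance satisfied it too, $\varphi$ would have a bounded Laplacian. A nearly harmonic function with a nonzero gradient takes smaller values at random nearby points. So if random steps fail, the covariance violates a linear condition that $\theta^\star\theta^{\star\top}$ satisfies, and we can use that condition to update $Q$.

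The violation may be visible only at a very small scale, or may be obscured by rare, very large values. We therefore test all scales. When we encounter a very large value, we use it to find a point with a much larger gradient. The extra decrease available at that point pays for the search.

**Parameters.** For a sufficiently large absolute constant $c$, set

$$J=\lceil c\log(m\kappa)\rceil,\quad \tau=c\sqrt{\log(mJ)},\quad \lambda=m^2J^2\tau^{10},\quad \Lambda=\lambda\tau^3,\quad M=J\Lambda\tau,$$

$$\nu=\frac1{mM\tau},\quad n=\Big\lceil\frac{\tau^2}{\nu}\Big\rceil,\quad N=4Jn,\quad K=\frac{\lambda^2}{8m\tau^2},$$

$$h_0=\frac1{384\tau^2},\quad \eta=\frac1{M^2\tau},\quad \gamma=\frac{\eta}{m^2\kappa^2\tau}.$$

These satisfy $K\ge N$ and $K\ge1+16\tau\lambda$.

**Centers and probes.** A *center* is a pair $(y,h)\in\mathbb R^m\times[h_0,\infty)$ such that

$$\varphi(y)\le\varphi(0)+h,\qquad G^2\ge h/h_0,\qquad\text{where } G=\|\nabla\varphi(y)\|. \tag{3}$$

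The pair $(0,h_0)$ is a center. Given a center, put $v=-\nabla\varphi(y)/G$ and $R=16\tau h/G$. Then $R/G\le1/(24\tau)$. Define

$$F_r(\xi)=\frac{\varphi(y+r\xi)-\varphi(y)}{Gr},$$

and let $\bar F_r$ be $F_r$ clipped to $[-\Lambda,\Lambda]$.

A *probe* is an independent pair $(r,\xi)$, with $\xi\sim\mathcal N(0,I_m)$ and $\log r$ uniform on $[\log R-J,\log R]$. It is a *spike* if $|F_r(\xi)|>\lambda$ and $\|\xi\|\le\tau\sqrt m$. For a probe, define

$$z=\langle v,\xi\rangle,\qquad \omega=z+\frac{\tau r}{R},\qquad T=\omega(\xi\xi^\top-I)-v\xi^\top-\xi v^\top,$$

$$S(r,\xi)=J\bar F_r(\xi)\,T-\tfrac18ee^\top.$$

Finally, let $\delta=\mathbb E[(-\bar F_R(\xi))_+]$. This measures the decrease obtained by a random step from the center.

> **Algorithm 1.** Start with $Q=I$. For $k=0,1,\dots$, with $x=x^k$:
>
> 1. If $\|g(x)\|\le1$, stop. In this case $B(x)\le1$.
> 2. Evaluate $\varphi(\xi/(24\tau))$ for a fresh $\xi\sim\mathcal N(0,I_m)$.
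> 3. With probability $1/N$, call Algorithm 2.
> 4. Let $x^{k+1}$ be the point with the smallest value of $f$ among $x^k$ and the points just queried.

> **Algorithm 2.** Start at the center $(y,h)=(0,h_0)$.
>
> 1. Draw $n$ probes. If none is a spike, go to step 3.
> 2. Take a spike $(r,\xi)$ and clip the function $t\mapsto F_r(t\xi)$ to $[-\lambda,\lambda]$. Bisect $[0,1]$ a total of $J$ times, always keeping a half whose endpoint values differ the most. Let $t$ be the final endpoint with the smaller value. Replace $(y,h)$ by $(y+tr\xi,\,Kh)$ and go to step 1.
> 3. Let $\hat\delta$ be the average of $(-\bar F_R(\xi))_+$ over $n$ fresh Gaussian vectors. If $\hat\delta>1/(8\tau)$, return.
> 4. Let $S$ be the average of $S(r,\xi)$ over $n$ fresh probes. Replace $Q$ by
> $$Q^+=Q^{1/2}\psi(\eta S)Q^{1/2}+\gamma\operatorname{tr}(Q)\,I.$$
> Here $\psi(s)$ is $1+s$ clipped to $[1/2,3/2]$, applied to the eigenvalues.

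## 5 Conclusion and future work

For smooth nonconvex problems, not knowing the layer-wise geometry costs logarithmic factors and an additive polynomial in the number of layers. At least a linear additive cost is necessary.

The method establishes a complexity bound, and its parameters are far too large for practical use. We do not expect the exponent $8$ to be optimal. The analysis also uses exact function values and does not cover $(L^0,L^1)$-smoothness. Reducing the exponent and allowing stochastic gradients are the natural next steps.

## Appendix A. Preliminaries and the convex case

In Appendices A and B we take $\varepsilon=1$ and write $\rho=1/(12\kappa)$.

**Lemma A.1.** *Let $f(x)\le f(x^0)$, $B(x)>1$, and $\|\theta-\theta^\star\|\le\rho$. Put $f_x(\vartheta)=f(x+A(x)\vartheta)$ and $g=g(x)$. Then $\langle g,\theta\rangle>0$, and for all $\vartheta$ and $t$,*

$$|\langle\nabla f_x(\vartheta+t\theta)-\nabla f_x(\vartheta),\theta\rangle|\le\tfrac32\langle g,\theta\rangle^2|t|.$$

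*Proof.* Write $B=B(x)$. Replacing both occurrences of $\theta$ on the left by $\theta^\star$ changes that side by at most $\kappa\rho(2+\rho)|t|\le|t|/4$. By Assumption 2, the left side is therefore at most $(B+\frac14)|t|\le\frac54B^2|t|$. Moreover, $\langle g,\theta\rangle\ge B-\kappa\rho\ge\frac{11}{12}B$. Finally, $\frac54(\frac{12}{11})^2<\frac32$. ∎

**Proof of Proposition 1.** Maintain a convex body in $\mathbb R^m$, initially the ball of radius $2$. Let $\hat\theta$ be its centroid. If $g=0$, stop. If $\langle g,\hat\theta\rangle\le0$, keep only the half-space $\langle g,\theta-\hat\theta\rangle\ge0$.

Otherwise query $\hat w=\hat\theta/\langle g,\hat\theta\rangle$. If $f_x(\hat w)\le f(x)-1/4$, take this step. If not, keep only the half-space

$$\big\langle\nabla f_x(\hat w),\ \theta-\langle g,\theta\rangle\hat w\big\rangle\le0, \tag{4}$$

whose boundary contains $\hat\theta$.

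Suppose $B(x)>1$ and $\|\theta-\theta^\star\|\le\rho$. By Lemma A.1, the first kind of cut retains $\theta$, and $f_x(\theta/\langle g,\theta\rangle)\le f(x)-1+3/4$. After a failed step, convexity then gives (4) with strict inequality. So every cut is proper and retains the ball of radius $\rho$ around $\theta^\star$.

A half-space through the centroid retains at most a $1-1/\mathrm e$ fraction of the volume (Grünbaum, 1960). There are therefore at most $3m\log(2/\rho)$ cuts. There are at most $4\Delta$ accepted steps. ∎

## Appendix B. Proof of Theorem 2

**Proof outline.** Lemma B.1 bounds the cost of Algorithm 2. Lemmas B.2 and B.3 show that, when random steps fail, $\mathbb ES$ has positive trace but is nearly nonpositive in the directions near $\theta^\star$. Lemma B.4 turns this into growth of a bounded potential.

Throughout, $C$ denotes an absolute constant independent of $c$. The notation $o(1)$ means a quantity tending to zero as $c\to\infty$, uniformly in $m$ and $\kappa$. Our choices give

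$$(mJ\tau)^C\exp(-\tau^2/8)=o(1),\qquad (m\kappa J\tau)^C\,2^{-J}=o(1). \tag{5}$$

A term is *negligible* if it is bounded by an expression of one of these two forms. Negligible terms remain so after multiplication by $m$.

The update ensures $\gamma\operatorname{tr}(Q)I\preceq Q^+\preceq2\operatorname{tr}(Q)I$. Hence the condition number of $Q$ is always at most $2/\gamma$. Since $\|g\|>1$, we get $\|P\|^2\le2/\gamma$. Thus $\nabla\varphi$ is Lipschitz with constant

$$H=2\kappa/\gamma\le(m\kappa J\tau)^C.$$

### B.1 Cost of the search

**Lemma B.1.** *Every pair $(y,h)$ produced by Algorithm 2 is a center. One call visits at most $J$ centers and makes at most $N$ oracle calls.*

*Proof.* For a spike, let $\chi(t)=F_r(t\xi)$. Bisection preserves the property that the clipped endpoint values differ by at least $\lambda$ times the length of the interval. Hence $|\chi'|\ge\lambda$ somewhere in the final interval, and $\chi<\lambda$ at the chosen endpoint.

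The function $\chi'$ is $Hm\tau^2$-Lipschitz because $r\le G$. By (5), $|\chi'|\ge\lambda/2$ at the chosen endpoint. The new point $y'$ therefore satisfies

$$G'\ge\frac{\lambda G}{2\tau\sqrt m},\qquad \varphi(y')\le\varphi(y)+\lambda GR\le\varphi(0)+(1+16\tau\lambda)h.$$

With $h'=Kh$, this gives (3) and $G'^2/h'\ge2G^2/h$.

After $j$ moves, $G^2/h\ge2^j/h_0$. On the other hand, smoothness gives

$$G^2\le2H(\varphi(y)-f^{\inf})\le2H(h+\kappa).$$

Therefore $2^j\le4H\kappa$, and $j<J$ by (5). The number of oracle calls is at most $J(n+J)+2n\le N$. ∎

Call a center *light* if a probe is a spike with probability at most $\nu$. Since $\Pr(\|\xi\|>\tau\sqrt m)\le\exp(-\tau^2/8)$, every light center satisfies

$$\Pr(|F_r(\xi)|>\lambda)\le2\nu. \tag{6}$$

### B.2 Failure of random steps gives a positive trace

**Lemma B.2.** *At a light center, $\mathbb E\operatorname{tr}S(r,\xi)\ge\frac78-2\tau\delta-o(1)$.*

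*Proof.* Let $q(r)=\mathbb E_\xi[\bar F_r\,\omega]$ and $r_0=R\exp(-J)$. The function $q$ is absolutely continuous on $[r_0,R]$.

**Step 1) Differentiate across scales.** Almost everywhere,

$$r\,\partial_r\bar F_r=\langle\xi,\nabla\bar F_r\rangle-\bar F_r+\bar F_r\mathbf 1\{|F_r|\ge\Lambda\},\qquad r\,\partial_r\omega=\omega-z.$$

Gaussian integration by parts gives

$$\mathbb E_\xi[\omega\langle\xi,\nabla\bar F_r\rangle]=\mathbb E_\xi\big[\bar F_r\big(\omega(\|\xi\|^2-m)-z\big)\big].$$

Since $\operatorname{tr}T=\omega(\|\xi\|^2-m)-2z$, we obtain

$$r\,q'(r)=\mathbb E_\xi[\bar F_r\operatorname{tr}T]+\mathbb E_\xi[\omega\bar F_r\mathbf 1\{|F_r|\ge\Lambda\}].$$

Integrate against $dr/r$ over $[r_0,R]$. We have $|\omega|\le2\tau$ unless $|z|>\tau$. By (6), the last term therefore contributes at most $4J\Lambda\tau\nu=4/(m\tau)$ in absolute value, plus a negligible amount. Thus

$$\mathbb E[J\bar F_r\operatorname{tr}T]\ge q(R)-q(r_0)-o(1).$$

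**Step 2) The smallest scale.** Smoothness gives $|F_{r_0}(\xi)+z|\le H\exp(-J)\|\xi\|^2$. Clipping adds at most $|z|\mathbf 1\{|z|>\Lambda\}$ to this error. Hence $q(r_0)=-1+o(1)$.

**Step 3) The largest scale.** At $r=R$ we have $\omega=z+\tau$, which lies in $[0,2\tau]$ unless $|z|>\tau$. Hence $q(R)\ge-2\tau\delta-o(1)$.

Subtracting $\operatorname{tr}(ee^\top)/8=1/8$ completes the proof. ∎

### B.3 Good directions are preserved

Call a unit vector $w$ *good* if, on every line parallel to $w$, the derivative of $\varphi$ is Lipschitz with constant $\frac32\langle e,w\rangle^2$. If $B(x)>1$ and $\|\theta-\theta^\star\|\le\rho$, Lemma A.1 shows that $Q^{1/2}\theta/\|Q^{1/2}\theta\|$ is good.

**Lemma B.3.** *At a light center, every good $w$ satisfies $m\,\mathbb E[w^\top S(r,\xi)w]\le o(1)$.*

*Proof.* Write $\xi=\xi_\perp+sw$ with $\xi_\perp\perp w$. Fix $r$ and $\xi_\perp$, and regard $F_r$ as a function $F(s)$. Then, almost everywhere,

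$$|F''|\le\vartheta_r:=\frac{3r}{2G}\langle e,w\rangle^2\le1.$$

We have $w^\top Tw=\omega(s^2-1)-2\langle v,w\rangle s$. Integrating by parts twice gives

$$\mathbb E_s[F\,w^\top Tw]=\mathbb E_s[\omega F'']\le\vartheta_r\,\mathbb E_s|\omega|. \tag{7}$$

It remains to account for clipping. Put $Z=\tau+|\langle v,\xi_\perp\rangle|$, so that $|w^\top Tw|\le CZ(1+|s|^3)$. Call the line *tame* if $|F(0)|+|F'(0)|\le\lambda+2$, and *wild* otherwise.

**Step 1) Tame lines.** Here $|F(s)|\le2\lambda(1+s^2)$. Clipping is therefore inactive for $|s|\le\tau$. Replacing $F$ by $\bar F$ changes the left side of (7) by at most $C\lambda Z\exp(-\tau^2/4)$.

**Step 2) Wild lines.** On one of the intervals $[1,2]$ and $[-2,-1]$, the terms $F(0)$ and $sF'(0)$ do not have opposite signs. On that interval,

$$|F(s)|\ge|F(0)|+|F'(0)|-2>\lambda.$$

Each interval has Gaussian measure above $1/8$. By (6), wild lines have probability at most $16\nu$. Splitting at $Z=2\tau$ shows that $\mathbb E[Z\mathbf 1_{\rm wild}]\le32\tau\nu$, up to a negligible term. On a wild line we use the bound $\mathbb E_s[\bar F\,w^\top Tw]\le C\Lambda Z$.

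**Step 3) Combine the bounds.** We have $\mathbb E_\xi|\omega|\le2\tau$ and $J\,\mathbb Er\le R$. Up to a negligible term,

$$\mathbb E[J\bar F_r\,w^\top Tw]\le\frac{3\tau R}{G}\langle e,w\rangle^2+CM\nu\le\frac18\langle e,w\rangle^2+\frac C{m\tau}.$$

The first term cancels against $w^\top ee^\top w/8$. ∎

### B.4 The potential

Let $W=\theta^\star\theta^{\star\top}+\rho^2I/m$. This is the average of $\theta\theta^\top$ over the sphere of radius $\rho$ around $\theta^\star$. Define

$$\Phi(Q)=\log\det Q-m\log\operatorname{tr}(QW).$$

We have $\det Q\le(\operatorname{tr}Q/m)^m$, $\operatorname{tr}(QW)\ge\rho^2\operatorname{tr}Q/m$, and $\operatorname{tr}W\le2$. Consequently,

$$\Phi(Q)-\Phi(I)\le m\log(288\kappa^2). \tag{8}$$

The potential is also bounded below, because the condition number of $Q$ is bounded.

**Lemma B.4.** *Let $B(x)>1$. An update made at any center satisfies $\mathbb E\Phi(Q^+)-\Phi(Q)\ge-C\eta mM$. At a light center with $\delta\le1/(4\tau)$, it satisfies $\mathbb E\Phi(Q^+)-\Phi(Q)\ge\eta/4$.*

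*Proof.* For all real $s$, we have $\log\psi(s)\ge s-s^2$ and $\psi(s)\le1+s+|s|^3$.

The matrix $\Omega=Q^{1/2}WQ^{1/2}/\operatorname{tr}(QW)$ is a mixture of matrices $ww^\top$ with $w$ good. The term $\gamma\operatorname{tr}(Q)I$ can only increase the determinant. It adds at most $288\eta/(m\tau)$ to the ratio $\operatorname{tr}(Q^+W)/\operatorname{tr}(QW)$. Therefore

$$\Phi(Q^+)-\Phi(Q)\ge\eta\big(\operatorname{tr}S-m\operatorname{tr}(S\Omega)\big)-\eta^2\|S\|_F^2-m\eta^3\|S\|_F^3-\frac{288\eta}\tau. \tag{9}$$

We next bound the moments of $S$. For symmetric $U$ with $\|U\|_F=1$,

$$\langle T,U\rangle=\omega(\xi^\top U\xi-\operatorname{tr}U)-2v^\top U\xi.$$

This has expected absolute value at most $C\tau$. Hence $\|\mathbb ES\|_F\le CM$.

A single probe satisfies $\mathbb E\|S(r,\xi)\|_F^4\le C(mM)^4$. Expanding the fourth moment of a sum of independent centered terms, and using $n\ge m^2$, gives

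$$\mathbb E\|S-\mathbb ES\|_F^4\le C(mM)^4/n^2\le CM^4.$$

Since $\eta=1/(M^2\tau)$ and $M\ge m$, the last three terms in (9) have expectation $-\eta\,o(1)$.

The first claim now follows from $\|\mathbb ES\|_F\le CM$. For the second, Lemmas B.2 and B.3 bound the expectation of the first term in (9) from below by $\eta(3/8-o(1))$. ∎

### B.5 Completing the proof

Define

$$\Psi_k=\frac{f(x^0)-f(x^k)}{h_0}+\frac{4N}{\eta}\big(\Phi(Q_k)-\Phi(I)\big).$$

We show that $\Psi_k$ increases by at least $1/2$ in conditional expectation whenever $B(x^k)>1$.

**Step 1) Harmful updates are rare.** A center that is not light passes step 1 of Algorithm 2 with probability at most $(1-\nu)^n\le\exp(-\tau^2)$.

The terms averaged in $\hat\delta$ lie in $[0,\Lambda]$, and $n\ge\Lambda\tau^4$. By the multiplicative Chernoff bound, each of the following errors has probability at most $\exp(-\tau^2)$:

- reaching step 4 when $\delta>1/(4\tau)$;
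- returning at step 3 when $\delta<1/(16\tau)$.

An update outside the second case of Lemma B.4 therefore has probability at most $(J+1)\exp(-\tau^2)$. Let $\pi$ be the probability that a call updates $Q$. By Lemma B.4 and (5), the call increases $\Phi$ in expectation by at least $\frac\eta4(\pi-o(1))$. Calls occur with probability $1/N$, so the second part of $\Psi_k$ gains at least $\pi-o(1)$.

**Step 2) Every iteration makes progress.** Let $\delta_0$ be the value of $\delta$ at the initial center. There $G=1$ and $R=16\tau h_0=1/(24\tau)$.

If $\delta_0\ge1/(16\tau)$, step 2 of Algorithm 1 decreases $f$ in expectation by at least $R\delta_0\ge h_0$. The total expected gain is at least $1-o(1)$.

If $\delta_0<1/(16\tau)$, a call returns at step 3 from the initial center with probability $o(1)$. So with probability at least $1-\pi-o(1)$, it returns at step 3 from a later center, where $h\ge Kh_0\ge Nh_0$. In that event some sample satisfies $F_R(\xi)<-1/(8\tau)$, and

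$$\varphi(y+R\xi)\le\varphi(y)-\frac{GR}{8\tau}=\varphi(y)-2h\le\varphi(0)-Nh_0.$$

The first part of $\Psi_k$ thus gains at least $1-\pi-o(1)$ in expectation. The total is again at least $1-o(1)$.

**Step 3) Stop the process.** Fix $c$ large enough that the gain is at least $1/2$. Let $k^\star$ be the first $k$ with $B(x^k)\le1$. Sum the gains up to $\min(k,k^\star)$, apply (8), and let $k\to\infty$. This gives

$$\mathbb Ek^\star\le\frac{2\Delta}{h_0}+\frac{8Nm}{\eta}\log(288\kappa^2).$$

By Lemma B.1, each iteration makes at most two oracle calls in conditional expectation. Finally, $1/h_0=O(\log(2m+\log\kappa))$, while $N=\tilde O(m^3)$ and $1/\eta=\tilde O(m^4)$. ∎

## Appendix C. Proof of Corollary 3

Let $s=1+\lfloor\log_2d\rfloor$. Fix a layer $i$ with gradient $\Gamma$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $U_k$ and $V_k$ contain its first $k$ left and right singular vectors. Include the following columns in the dictionary, each supported on this layer:

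$$-\|\Gamma\|_1\operatorname{sign}(\Gamma),\qquad -\sigma_kU_kV_k^\top\quad(k=1,2,4,\dots).$$

Here $\|\cdot\|_1$ is the entrywise norm, and $k$ runs up to the smaller dimension of the layer. Thus $m\le p(s+1)$.

**Step 1) Choose the coefficients.** We claim that some coefficients, independent of $\Gamma$, produce a step $D_i$ with

$$-\langle\Gamma,D_i\rangle\ge\max\left\{L_i\|D_i\|_{(i)}^2,\ \frac{\|\Gamma\|_{(i)\star}^2}{s^2L_i}\right\}. \tag{10}$$

For the maximum norm, give the sign column coefficient $1/L_i$ and the other columns coefficient zero.

For a unitarily invariant norm, let $a_k$ be the norm of a rank-$k$ partial isometry. Its dual norm is $k/a_k$. Put $b_k=k\sigma_k/a_k$. Splitting the singular values into blocks $k,\dots,2k-1$ gives $\|\Gamma\|_{(i)\star}\le\sum_kb_k$.

Give column $k$ the coefficient $k/(sL_ia_k^2)$, and give the sign column coefficient zero. Since $\sigma_1+\dots+\sigma_k\ge k\sigma_k$,

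$$-\langle\Gamma,D_i\rangle\ge\frac{\sum_kb_k^2}{sL_i}\ge\frac{(\sum_kb_k)^2}{s^2L_i},\qquad \|D_i\|_{(i)}\le\frac{\sum_kb_k}{sL_i}.$$

These inequalities prove (10).

**Step 2) Verify the assumptions.** Summing (10) over the layers and using (1) gives Assumption 2. It also shows that $B(x)\le\varepsilon^2/s^2$ implies (2).

Every coefficient is at most $\beta$. Multiplying the dictionary by $\beta\sqrt m$ therefore ensures $\|\theta^\star\|\le1$.

By (1), $f$ is $\beta$-smooth in the Euclidean norm. Hence $\|\nabla f(x)\|^2\le2\beta\Delta$ whenever $f(x)\le f(x^0)$. Each unscaled column has norm at most $d\|\nabla f(x)\|$. Assumption 3 thus holds at accuracy $\varepsilon/s$ with $\kappa=\operatorname{poly}(d,\beta,\Delta/\varepsilon^2)$. Theorem 2 gives the result. ∎

## Appendix D. Proof of Theorem 4

Notation in this appendix is local. Let $w=1/(1600p^4)$ and $K=4p^2/w$. Draw $b_1,\dots,b_p$ independently and uniformly from $[0,1/(4p)]$. Draw $i$ uniformly from $[p]$, independently of the $b_j$. For $I\subseteq[p]$, define

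$$P_I(x)=\max\Big\{\sum_{j\in I}\Big(s_j(x_j-b_j)-\frac{w s_j^2}{2K}\Big)\ :\ s\ge0,\ \sum_{j\in I}s_j\le K\Big\}.$$

This function is convex and $K/w$-smooth. For $j\in I$,

$$\partial_jP_I(x)=\frac Kw(x_j-b_j-t)_+,$$

where $t\ge0$ is the smallest number with $\sum_{j\in I}(x_j-b_j-t)_+\le w$. Take $x^0=0$ and

$$f(x)=\tfrac12\|x-\mathbf 1\|^2+P_{[p]\setminus\{i\}}(x).$$

Assumption 1 holds with $L_i=1$ and $L_j=1+K/w$ for $j\ne i$. Choosing $s=\mathbf 1$ in the maximum gives

$$f\ge\frac{p-1}2-\frac14-\frac{pw}{2K}.$$

Since $f(0)=p/2$, we have $\Delta\le1$.

**Step 1) A solution identifies $i$.** Suppose that (2) holds with $\varepsilon=1/2$. Then $x_i\ge1/2$.

If $t>0$, the penalty derivatives sum to $K$. Some $j\ne i$ then has $x_j>0$ and $\partial_jf\ge K/p-1\ge K/(2p)$. This gives $(\partial_jf)^2/L_j\ge1/2$, contradicting (2).

Hence $t=0$, and $x_j\le b_j+w<1/2$ for all $j\ne i$. So $i$ is the only coordinate of $x$ that is at least $1/2$.

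**Step 2) A simulation that ignores $i$.** Fix a deterministic method making $n\le p/5$ queries, and start with $I=\varnothing$. At a query $x$, add to $I$ the index outside $I$ that maximizes $x_j-b_j$. Answer the query using $\frac12\|x-\mathbf 1\|^2+P_I(x)$.

Call the query a *near tie* if another index outside $I$ comes within $w$ of that maximum. If there is no near tie, every remaining index satisfies $x_j-b_j<t$, where $t$ is the threshold for $P_I$. If also $i\notin I$, the simulated answer equals the true answer.

**Step 3) Near ties are unlikely.** Condition on the ordered list of indices added so far and on their offsets. The other $b_j$ are then independent and uniform on intervals $[\ell_j,1/(4p)]$. A near tie with $j$ at the latest query requires $b_j\le\ell_j+w$.

Except with probability $1/20$, every $b_j$ is at most $1/(4p)-1/(80p^2)$. On that event, all the conditional intervals have length at least $1/(80p^2)$. Whenever an interval is this long, the conditional probability of a near tie with its index is at most $80p^2w$. A union bound over queries and indices shows that a near tie occurs with probability at most $1/20+80p^4w=1/10$.

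**Step 4) Conclude.** The simulated run is independent of $i$. It adds $n$ indices to $I$, and its queries single out at most $n$ more in the sense of Step 1. The success probability is therefore at most

$$\frac1{10}+\frac{2n}p\le\frac12.$$

Averaging over the randomness of the method yields a fixed instance with the same bound. ∎
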